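\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\eps{\varepsilon}
\def\SC{\mathcal{S}}
\def\htss{\textit{htss}}
\def\htt{\textit{ht}}

\begin{document}

\title{A Short Proof of the Network Service Curve Theorem
for Heavy-Tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the heavy-tailed network service curve theorem of
Liebeherr, Burchard, and Ciucu. Suppose that each of $N$ nodes in series,
at every fixed time, falls short of a rate-$R$ service guarantee by more
than $\sigma$ with probability at most $L\sigma^{-\beta}$. We show that,
for every $\gamma>1$, the path guarantees the rate $R/\gamma$ with
violation probability at most
$(2N)^{1+\beta}L\sigma^{-\beta}/(\beta\log\gamma)$.
No independence is assumed. The proof applies Markov's inequality once, to
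a logarithmic measure of the times at which some node fails. It needs no
discretization of time and no auxiliary estimates. The bound implies the
original one, constants included, and removes from it a factor $N$ and a
logarithm. An example shows that, under these hypotheses, the bound (capped
at one) is optimal up to a factor depending on $\beta$ and $\gamma$. We
also recover the sample path envelope and the delay bounds for heavy-tailed
self-similar arrivals.
\end{abstract}

\section{Introduction}

Measured network traffic has been found to be bursty over many time
scales~\cite{LTWW}, a behavior that has been linked to power laws in the
sizes of transferred files~\cite{CB}. A flow that shares its links with
such traffic occasionally receives very poor service. To bound its delay,
one must understand how these shortfalls accumulate along a path.

In the network calculus this is done by composing the {\em service curves}
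of the nodes into a {\em network service curve}. For deterministic
guarantees the composition is easy~\cite{LT}: the guarantee of the last
node points to an earlier time, at which one invokes the guarantee of the
preceding node, and so on. For statistical guarantees these earlier times
are random, whereas the hypotheses concern fixed times. One remedy is to
assume a bound on the relevant time scale~\cite{BLP}. Another is to give up
some rate and take a union bound over equally spaced
times~\cite{CBL,GLB}, an approach that has been carried out for fractional
Brownian cross traffic in~\cite{RF}. It requires integrable violation
probabilities, and so excludes a decay like $\sigma^{-\beta}$ with
$\beta\le1$.

Liebeherr, Burchard, and Ciucu~\cite{LBC} removed this restriction by
sampling time geometrically.\footnote{All comparisons and theorem numbers
refer to the 2009 preprint.} Their network service curve theorem
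\cite[Theorem~2]{LBC} concerns $N$ nodes that each offer the service curve
$[Rt-\sigma]_+$ with violation probability $L\sigma^{-\beta}$, where
$0<\beta<2$. It states that for every $\gamma>1$ the path offers
$[(R/\gamma)t-\sigma]_+$ with violation probability at most
\begin{equation}\label{eq:old}
N^{2+\beta}\,2^{[\beta-1]_+}\,\tilde\eps
\bigl(|\log\tilde\eps|+(1+\beta)\log N+2\bigr)\,,\qquad
\tilde\eps=\min\Bigl\{1,\frac{2^{\max\{1,\beta\}}}{\beta\log\gamma}
L\sigma^{-\beta}\Bigr\}\,.
\end{equation}
Their proof first treats two nodes. This involves a recursively defined
grid, three auxiliary parameters, a summation lemma, and an inequality that
removes a shift from a power law. The two-node result is then iterated,
with a rate reduction at each step. We are not aware of a simpler proof in
the literature.

This paper proves the theorem for all $N$ nodes at once, with
Eq.~(\ref{eq:old}) replaced by
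$(2N)^{1+\beta}L\sigma^{-\beta}/(\beta\log\gamma)$. The simplification
comes from tolerating violations. We follow the deterministic argument
backwards in time, and whenever it lands on a time at which a guarantee
fails, we move back to the latest time at which all guarantees hold. Since
departures are nondecreasing, the only cost is the time skipped. The
skipped intervals are disjoint, so it suffices to bound the total size of
the set of failure times. The expectation of this size depends only on
probabilities at fixed times, which are given.

Several ingredients are borrowed. Letting the tolerated shortfall grow
linearly into the past is the rate relaxation of~\cite{CBL}. The measure
$dx/x$ that we place on time is a continuous form of the geometric sampling
in~\cite{LBC}. Studying a supremum through the time spent above a level, as
we do for arrivals, is a classical idea associated with Berman
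\cite{Berman,DHLM}. The step that we believe to be new is to skip the
failure times and to pay for them once for the entire path.

Sections~\ref{sec:envelope} and~\ref{sec:service} recall the traffic and
service models. Section~\ref{sec:calculus} proves the sample path envelope,
the single node delay bound, and the network service curve theorem,
numbered as in~\cite{LBC}. The proof of the last of these, in
Subsection~\ref{sec:multi}, uses only Section~\ref{sec:service}.
Section~\ref{sec:scaling} derives the growth of end-to-end delays and gives
the matching example, and Section~\ref{sec:conclusion} concludes.

\section{Envelopes for Heavy-Tailed Self-Similar Traffic}
\label{sec:envelope}

Time is continuous. Cumulative arrivals $A(t)$ and departures $D(t)$ are
random processes whose sample paths are finite, nondecreasing,
left-continuous, and zero for $t\le0$. We write $A(s,t)=A(t)-A(s)$ and
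$[x]_+=\max\{x,0\}$. The delay is
$W(t)=\inf\{d\ge0: A(t-d)\le D(t)\}$.

Following~\cite{LBC}, a flow has a {\em heavy-tailed self-similar (htss)
envelope} with parameters $r,K,\alpha>0$ and $0<H<1$ if
\begin{equation}\label{eq:htss}
\Pr\bigl(A(s,t)>r(t-s)+\sigma(t-s)^H\bigr)\le K\sigma^{-\alpha}
\end{equation}
for all $0\le s\le t$ and $\sigma>0$. The inequality then holds for all
real $s\le t$, because no traffic arrives before time zero.

\section{Heavy-Tailed Service Curves}\label{sec:service}

For $\SC(t;\sigma)=[Rt-\sigma]_+$, the min-plus convolution is
\begin{equation}\label{eq:conv}
A*\SC(t;\sigma)=\inf_{s\le t}\bigl\{A(s)+[R(t-s)-\sigma]_+\bigr\}\,.
\end{equation}
A system offers a {\em heavy-tailed (ht) service curve} with parameters
$R,L,\beta>0$ if, for all $t\ge0$ and $\sigma>0$,
\begin{equation}\label{eq:ht}
\Pr\bigl(D(t)<A*\SC(t;\sigma)\bigr)\le L\sigma^{-\beta}\,.
\end{equation}
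This is the definition in~\cite{LBC}, except that we also allow
$\beta\ge2$. For $t\le0$ the convolution is zero, so no violation can
occur.

We record the routine regularity properties of Eq.~(\ref{eq:conv}). The
infimum is attained, since $A$ is lower semicontinuous and, for $t>0$, only
$s\in[0,t]$ matters. By monotonicity of $A$, the infimum is unchanged if
$s$ ranges over all real numbers. Hence it is a $1$-Lipschitz function of
$Rt-\sigma$. By left-continuity, rational $s$ then suffice. The processes
and convolutions below are therefore jointly measurable in time and in the
sample path, and expectations can be exchanged with time integrals by
Tonelli's theorem.

\section{Network Calculus without Discretization}\label{sec:calculus}

\subsection{Sample Path Envelope}

The logarithmic measure is most easily seen at work on arrivals. A
violation of the envelope at one time scale forces a weaker violation over
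a range of scales.

\medskip
\begin{lemma}{\sc Sample Path Envelope. }\label{lm:path}
If $A$ satisfies Eq.~(\ref{eq:htss}), then for all $t$ and all
$\mu,\sigma>0$,
\[
\Pr\Bigl(\sup_{s\le t}\{A(s,t)-(r+\mu)(t-s)\}>\sigma\Bigr)
\le\tilde K\sigma^{-\alpha(1-H)}\,,
\]
where
\begin{equation}\label{eq:K}
\tilde K=\inf_{1<\gamma<1+\mu/r}
\frac{K\bigl((r+\mu)/\gamma-r\bigr)^{-\alpha H}}
{\alpha H(1-H)\log\gamma}\,.
\end{equation}
\end{lemma}

\medskip\noindent{\sc Proof.}
Fix $\gamma$ in the stated range, put $b=(r+\mu)/\gamma-r>0$, and let
\[
V=\{x>0:\ A(t-x,t)>(r+b)x+\sigma\}\,.
\]
If $A(t-y,t)>(r+\mu)y+\sigma$ for some $y>0$, then $[y,\gamma y]\subset V$
by monotonicity, and so $\int_V dx/x\ge\log\gamma$. Eq.~(\ref{eq:htss})
gives $\Pr(x\in V)\le Kx^{\alpha H}(\sigma+bx)^{-\alpha}$. By Markov's
inequality, the probability in question is at most
\[
\frac{K}{\log\gamma}\int_0^\infty
\frac{x^{\alpha H}}{\max\{\sigma,bx\}^{\alpha}}\,\frac{dx}{x}
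=\frac{Kb^{-\alpha H}}{\log\gamma}
\Bigl(\frac1{\alpha H}+\frac1{\alpha(1-H)}\Bigr)\sigma^{-\alpha(1-H)}\,.
\]
Taking the infimum over $\gamma$ gives the claim.\hfill$\Box$

\medskip
The constant in \cite[Lemma~1]{LBC} has the additional factor
$\gamma^{\alpha H(1-H)}>1$ under the infimum. The next two subsections draw
the usual consequences of the lemma. Their arguments are those
of~\cite{LBC}, and are included to make the delay bounds self-contained.

\subsection{Leftover Service}\label{sec:leftover}

Let a flow share a workconserving fluid link of rate $C$ with cross traffic
$A_c$, which has an \htss\ envelope with parameters
$r_c<C$, $K_c$, $\alpha_c$, $H_c$. If the busy period containing $t$ starts
at $s$, then $D(t)\ge A(s)+[C(t-s)-A_c(s,t)]_+$. Lemma~\ref{lm:path},
applied to $A_c$ with $0<\mu<C-r_c$, therefore gives Eq.~(\ref{eq:ht}) with
$R=C-r_c-\mu$, $\beta=\alpha_c(1-H_c)$, and $L$ equal to the constant of
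Eq.~(\ref{eq:K}) for the cross traffic.

\subsection{Delay at a Single Node}

\begin{theorem}{\sc Single Node Delay Bound. }\label{th:single}
Let a flow satisfy Eq.~(\ref{eq:htss}) and receive service satisfying
Eq.~(\ref{eq:ht}), with $r<R$. Put $\nu=\alpha(1-H)$ and
$p=\min\{\nu,\beta\}$, and take $\tilde K$ from Eq.~(\ref{eq:K}) with
$\mu=R-r$. Then, for all $t\ge0$ and $w>0$,
\[
\Pr(W(t)>w)\le(k_1+k_2)^{1+p}(Rw)^{-p}\,,\qquad
k_1=\tilde K^{\frac{p}{(1+p)\nu}}\,,\quad k_2=L^{\frac{p}{(1+p)\beta}}\,.
\]
\end{theorem}

\medskip\noindent{\sc Proof.}
Let $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2=Rw$. If
$A(s,t-w)\le R(t-w-s)+\sigma_1$ for all $s\le t-w$, then
$A(s)+[R(t-s)-\sigma_2]_+\ge A(t-w)$ for these $s$. The same holds for
$s>t-w$ by monotonicity, so $A*\SC(t;\sigma_2)\ge A(t-w)$. Thus
Lemma~\ref{lm:path} and Eq.~(\ref{eq:ht}) give
\begin{equation}\label{eq:split}
\Pr(W(t)>w)\le\min\{1,\tilde K\sigma_1^{-\nu}\}
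+\min\{1,L\sigma_2^{-\beta}\}\,.
\end{equation}
Since $\min\{1,z\}\le z^\theta$ for $0<\theta\le1$, the $i$-th term is at
most $k_i^{1+p}\sigma_i^{-p}$. Now take $\sigma_i=Rwk_i/(k_1+k_2)$.
\hfill$\Box$

\subsection{Service over Multiple Nodes}\label{sec:multi}

We come to the main result. For $N$ nodes in series, let $D_0=A$ be the
arrivals to the path, and let node $n$ have arrivals $D_{n-1}$ and
departures $D_n$.

\medskip
\begin{theorem}{\sc Network Service Curve. }\label{th:net}
Suppose that each of the $N$ nodes offers an \htt\ service curve with
parameters $R,L,\beta$. For $\gamma>1$, let
$\SC_{net}(t;\sigma)=[(R/\gamma)t-\sigma]_+$. Then, for all $t\ge0$ and
$\sigma>0$,
\begin{equation}\label{eq:new}
\Pr\bigl(D_N(t)<A*\SC_{net}(t;\sigma)\bigr)\le
\eps_{net}(\sigma):=\frac{(2N)^{1+\beta}}{\beta\log\gamma}\,
L\sigma^{-\beta}\,.
\end{equation}
\end{theorem}

\medskip
This contains \cite[Theorem~2]{LBC} for all values of the parameters.
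Indeed, if $\tilde\eps=1$, then the bound in Eq.~(\ref{eq:old}) exceeds one.
Otherwise it is at least $2N^{2+\beta}\tilde\eps\ge N\eps_{net}(\sigma)$.

\medskip\noindent{\sc Proof.}
Choose the unit of time so that $R=1$. Fix $t$ and $\sigma$, and set
\[
c=\frac{\log\gamma}{2N}\,,\qquad a=\frac{\sigma}{1-1/\gamma}\,,\qquad
x(s)=a+t-s\,,\qquad m(I)=\int_I\frac{ds}{x(s)}
\]
for $I\subset(-\infty,t]$. Call a time $s\le t$ {\em good} if
\begin{equation}\label{eq:good}
D_n(s)\ge D_{n-1}*\SC\bigl(s;c\,x(s)\bigr)\qquad\text{for all }n=1,\dots,N\,,
\end{equation}
and let $V$ be the set of the other times $s\le t$. By hypothesis,
$\Pr(s\in V)\le NL(c\,x(s))^{-\beta}$. Markov's inequality gives
\[
\Pr\bigl(m(V)>Nc\bigr)\le\frac1{Nc}\int_a^\infty NL(cx)^{-\beta}\,
\frac{dx}{x}=\frac{L(ca)^{-\beta}}{\beta c}\le\eps_{net}(\sigma)\,,
\]
where the last step uses $ca\ge\sigma/(2N)$, that is,
$\log\gamma\ge1-1/\gamma$.

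It remains to verify the network guarantee on a sample path with
$m(V)\le Nc$. Start from $s_N=t$. For $n=N,\dots,1$, let $u_n$ be the
latest good time not exceeding $s_n$. It exists because all $s\le0$ are
good and both sides of Eq.~(\ref{eq:good}) are left-continuous in $s$. Let
$s_{n-1}\le u_n$ attain the infimum in $D_{n-1}*\SC(u_n;c\,x(u_n))$. Then
\[
D_n(s_n)\ge D_n(u_n)\ge D_{n-1}(s_{n-1})+|J_n|\,,
\]
where $|J_n|$ is the length of the possibly empty interval
$J_n=(s_{n-1},\,u_n-c\,x(u_n)]$. These intervals are disjoint. Writing $J$
for their union and summing over $n$, we get
\begin{equation}\label{eq:chain}
D_N(t)\ge A(s_0)+|J|\,.
\end{equation}

Since each $(u_n,s_n]$ lies in $V$, the interval $(s_0,t]$ is covered by
$J$, by $V$, and by the $N$ intervals $(u_n-c\,x(u_n),\,u_n]$. The density
$1/x(s)$ increases with $s$. Hence each of these $N$ intervals has
$m$-measure at most $c$, and $m(J)\le m((t-|J|,t])$. Consequently,
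\[
\log\frac{a+t-s_0}{a}=m((s_0,t])\le\log\frac{a+|J|}{a}+2Nc\,.
\]
As $2Nc=\log\gamma$, this says that
$|J|\ge(a+t-s_0)/\gamma-a=(t-s_0)/\gamma-\sigma$. Since also $|J|\ge0$,
Eq.~(\ref{eq:chain}) yields $D_N(t)\ge A*\SC_{net}(t;\sigma)$.
\hfill$\Box$

\section{Scaling of End-to-End Delays}\label{sec:scaling}

In this section a flow with an \htss\ envelope crosses $N$ nodes that
satisfy the hypothesis of Theorem~\ref{th:net}. We assume that $r<R$, and
that the envelope and service parameters do not depend on $N$. By
Subsection~\ref{sec:leftover}, this covers identical fluid links with
\htss\ cross traffic and $r+r_c<C$. The end-to-end delay is denoted by
$W_{net}$.

\medskip\noindent{\bf Large delays ($w\to\infty$). }
Fix $1<\gamma<R/r$. By Theorem~\ref{th:net} the path itself offers an \htt\
service curve. Eq.~(\ref{eq:split}) with $\sigma_1=\sigma_2=Rw/(2\gamma)$
gives, for all $t\ge0$ and $w>0$,
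\begin{equation}\label{eq:e2e}
\Pr(W_{net}(t)>w)\le\tilde K\Bigl(\frac{2\gamma}{Rw}\Bigr)^{\alpha(1-H)}
+\frac{(2N)^{1+\beta}L}{\beta\log\gamma}
\Bigl(\frac{2\gamma}{Rw}\Bigr)^{\beta}\,,
\end{equation}
where $\tilde K$ is computed with $\mu=R/\gamma-r$. If
$\beta\le\alpha(1-H)$, as in \cite[Section~V]{LBC}, the tail is
$O(w^{-\beta})$ for fixed $N$. The bound obtained there is
$O(w^{-\beta}\log w)$.

\medskip\noindent{\bf Long paths ($N\to\infty$). }
For fixed $\eps\in(0,1)$, let $w_{net}(\eps)$ be the infimum of all $w>0$
such that $\Pr(W_{net}(t)>w)\le\eps$ for every $t$. Making each term in
Eq.~(\ref{eq:e2e}) at most $\eps/2$ shows that
\begin{equation}\label{eq:quantile}
w_{net}(\eps)=O\bigl(N^{\frac{1+\beta}{\beta}}\bigr)\,,
\end{equation}
compared with $O(N^{(2+\beta)/\beta}(\log N)^{1/\beta})$ in~\cite{LBC}.

\medskip\noindent{\bf Comparison with lower bounds. }
A Pareto packet source with tail index $\alpha$ is described in~\cite{LBC}
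by $\beta=\alpha-1$. The exponent in Eq.~(\ref{eq:quantile}) is then
$\alpha/(\alpha-1)$, which is the exponent of the lower bound quoted in
\cite[Section~V]{LBC}. This comparison presupposes the envelope and the
service curves used there for the packet model, which we do not rederive.
For the class of networks in Theorem~\ref{th:net}, optimality can be shown
directly.

\medskip
\begin{proposition}{\sc Consecutive Outages. }\label{pr:lower}
Let $N\ge1$, $L,\beta,w>0$, $0<r<R$, and $A(s)=r[s]_+$. There is a path of
$N$ nodes, depending on these parameters, in which every node offers an
\htt\ service curve with parameters $R,L,\beta$, and
\[
\Pr(W_{net}(2w)>w)=\tfrac12\min\bigl\{1,N^{1+\beta}L(2Rw)^{-\beta}\bigr\}\,.
\]
\end{proposition}

\medskip\noindent{\sc Proof.}
Put $\ell=2w/N$ and $q=\min\{1,NL(R\ell)^{-\beta}\}$. With probability
$1-q$, let $D_n=A$ for all $n$. Otherwise, draw $U$ uniformly from
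$[0,2w]$, and let node $n$ hold its traffic during
$I_n=(U+(n-1)\ell,\,U+n\ell]$. That is, $D_n(s)=D_{n-1}(U+(n-1)\ell)$ for
$s\in I_n$, and $D_n(s)=D_{n-1}(s)$ for all other $s$.

Since $D_n(s)\ge D_{n-1}(s-\ell)$, node $n$ never violates its guarantee
when $\sigma\ge R\ell$. When $\sigma<R\ell$, a violation at time $s$
requires an outage with $s\in I_n$. This has probability at most
$q/N\le L(R\ell)^{-\beta}\le L\sigma^{-\beta}$, so Eq.~(\ref{eq:ht}) holds.

If the outages occur, induction on $n$ gives $D_n=A(U)$ on $[U,U+n\ell]$.
Hence $D_N(2w)=A(U)$ and $W_{net}(2w)=2w-U$. The delay thus exceeds $w$
with probability $q/2$.\hfill$\Box$

\medskip
The choice $2Rw=(N^{1+\beta}L)^{1/\beta}$ shows that the order in
Eq.~(\ref{eq:quantile}) is attained for every $\eps<1/2$. Next, given
$\gamma$ and $\sigma$, take $r=R/\gamma$ and $w=\sigma/r$. Then
$A*\SC_{net}(2w;\sigma)=A(w)$, so the network guarantee fails at time $2w$
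with probability $\frac12\min\{1,N^{1+\beta}L(2\gamma\sigma)^{-\beta}\}$.
Under the hypothesis of Theorem~\ref{th:net} alone, the bound
$\min\{1,\eps_{net}(\sigma)\}$ can therefore be improved by at most a factor
depending on $\beta$ and $\gamma$.

\section{Conclusions}\label{sec:conclusion}

We have derived the heavy-tailed network service curve from the
deterministic concatenation argument and one first moment bound on the set
of failure times. The resulting guarantee has the same power-law form as
the guarantees of the nodes, and its constant grows as $N^{1+\beta}$. This
growth cannot be avoided when the nodes may depend on each other
arbitrarily. Our example relies on coordinated outages, and we have not
investigated how much can be gained when the nodes are independent.

\end{document}
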